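# A one-step drift proof for Wald random-weight importance sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** Fearnhead, Papaspiliopoulos, Roberts and Stuart remove negative importance weights by adding independent copies of $N$ random weights until all $N$ totals are non-negative. Their main theorem says that, for weights with positive means and finite fourth moments, the number of rounds has finite mean and the totals are unbiased up to a common factor. We give a short, self-contained proof whose only estimate comes from expanding one square. It needs positive means and finite second moments, and it bounds the mean number of rounds explicitly. Changing one function in the argument recovers their logarithmic cost bound, under their exponential moment condition and for $N\ge 2$.

*Keywords*: Drift condition; Negative importance weights; Random walk; Stopping time; Wald's identity

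## 1. Introduction

This paper gives a simpler proof of the result that justifies *Wald random-weight importance sampling* (IS), namely theorem 1 of Fearnhead *et al.* (2010). In random-weight IS each particle receives an unbiased estimate of its weight. An estimate may be negative, and then it cannot serve as a resampling probability. The Wald method draws further estimates for every particle and accumulates them, stopping at the first round $K$ after which no total is negative. The theorem asserts that $E(K)<\infty$ and that each total has mean $E(K)$ times the true weight.

The substance of the theorem is the finiteness of $E(K)$. The shortest earlier proof that we know for general $N$ is that of Fearnhead *et al.* (2010). It expands the fourth central moment of a sum of $r$ weights, applies Markov's inequality, takes a union bound over the particles and sums the resulting tail estimate over $r$. Wald's identity is then quoted. With variances in place of fourth moments this route gives the divergent series $\sum 1/r$.

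We look at a single round instead. Fix a target level above zero and add up the squared shortfalls of the totals from that level. For a suitable level, this quantity falls on average by a fixed amount in every round for which the algorithm is still running. It is non-negative, so the mean number of rounds is finite. No moment of a long sum is computed and no tail probability is estimated.

The ingredients are classical. Bounding a hitting time by the drift of a non-negative function is the method of Foster (1953). Squared distance to a convex set is the potential in the approachability theorem of Blackwell (1956), used for an orthant by Hart and Mas-Colell (2000). The exponential potential in our cost bound is also standard in on-line prediction; see Cesa-Bianchi and Lugosi (2003). Our derivation of Wald's identity is the usual one, as in Wolfowitz (1947). Our contribution is to apply these ideas to $K$, shifting the orthant so that a one-step drift inequality holds right up to the stopping time. None of the cited results is assumed in the proofs.

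Related stopping times have a long history. Lemoine (1974) gave a short treatment of the mean hitting time of a half-line, which corresponds to $N=1$. Farrell (1964) studied mean first-passage times of vector random walks with integrable steps and positive coordinate means, so we claim no novelty for weakening the moment assumption itself. Chen (2015) bounded mean exit times from convex continuation regions, whereas here the continuation region is not convex when $N\ge2$.

Section 2 states the main theorem and Section 3 gives two variations on its proof. Section 4 discusses the scope of the results. The proof of the main theorem is contained entirely in Appendix A.

## 2. Wald random-weight importance sampling

We regard the $N$ particles as fixed. Round $k$ produces a vector $\mathcal W_k=(\mathcal W_k^{(1)},\ldots,\mathcal W_k^{(N)})$ of random weights. Throughout, $\mathcal W_1,\mathcal W_2,\ldots$ are independent copies of a vector $\mathcal W$, whose coordinates may be dependent. Write $w_j=E(\mathcal W^{(j)})$ and

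$$
S_l^{(j)}=\sum_{k=1}^{l}\mathcal W_k^{(j)},\qquad 
K=\min\{l\ge 1: S_l^{(j)}\ge 0\text{ for all }j\},
$$

with $S_0^{(j)}=0$ and $\min\emptyset=\infty$.

**Theorem 1.** Suppose that each $\mathcal W^{(j)}$ has a finite second moment and mean $w_j>0$. Then

$$
E(K)\le N\sum_{j=1}^N \frac{E\{(\mathcal W^{(j)})^2\}}{w_j^2}<\infty \tag{1}
$$

and

$$
E(S_K^{(j)})=E(K)\,w_j,\qquad j=1,\ldots,N. \tag{2}
$$

The proof is in Appendix A.

An array of independent weights with finite fourth moments, as considered by Fearnhead *et al.* (2010), is a special case. The condition $w_j>0$ is implicit in their statement and is used in their proof. Nothing is lost by making it explicit. A coordinate that is zero almost surely has no effect on $K$ and satisfies equation (2) trivially. Any other square integrable coordinate with $w_j\le0$ forces $E(K)=\infty$, as we check in Appendix D. Thus every case in which the original statement is true is covered.

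## 3. Other choices of potential

### 3.1. Computational cost

Bound (1) is crude for large $N$. When the weights have exponential moments on the left, the same argument with a different potential gives logarithmic growth.

**Theorem 2.** Suppose that there are $\theta>0$ and $\rho<1$ such that $E\{\exp(-\theta\mathcal W^{(j)})\}\le\rho$ for all $j$. Then

$$
E(K)\le\frac{\log(N+1)}{\log\{2/(1+\rho)\}}. \tag{3}
$$

Such $\theta$ and $\rho$ exist, and do not depend on $N$, if every $\mathcal W^{(j)}$ stochastically dominates a fixed random variable $X$ with $E(X)>0$ and $E\{\exp(-\varepsilon X)\}<\infty$ for some $\varepsilon>0$.

The proof is in Appendix B.

The last hypothesis is that of theorem 2 of Fearnhead *et al.* (2010). Since $\log(N+1)\le2\log(N)$ for $N\ge2$, we recover their bound $E(K)\le a\log(N)$. In that form the bound must exclude $N=1$, because $K\ge1$.

### 3.2. Weights with infinite variance

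Second moments appear in theorem 1 only because its potential is quadratic. A potential of linear growth removes them, at the price of a little calculus.

**Proposition 1.** If each $\mathcal W^{(j)}$ is integrable with $w_j>0$, then $E(K)<\infty$ and equation (2) holds.

The proof is in Appendix C.

## 4. Discussion

The validity and the cost of the Wald method both follow from an inequality for one round of the algorithm. What we give up is the tail estimate $P(K>r)=O(r^{-2})$, which the fourth-moment proof produces on its way. That estimate is not part of the theorem and is not needed for unbiasedness.

The factor $E(K)$ in equation (2) is common to all particles, but it cannot be removed by a generic procedure. Jacob and Thiery (2015) showed that no algorithm turns arbitrary real-valued unbiased estimators of a positive quantity into a non-negative unbiased estimator of it. The factor can also depend on the particles and on the model parameters, which obstructs unbiased likelihood estimation (Jin *et al.*, 2022). Our results concern one weighting step with the particles held fixed. They do not address convergence of the full particle filter, or the likelihood ratio for diffusions in theorem 3 of Fearnhead *et al.* (2010).

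## Appendix A: Proof of theorem 1

Dividing coordinate $j$ by $w_j$ does not change $K$, so assume that every $w_j=1$. Let $\mathcal F_l$ be the $\sigma$-field generated by $\mathcal W_1,\ldots,\mathcal W_l$. It contains the event $\{K>l\}$ and is independent of $\mathcal W_{l+1}$. With $x^+=\max(x,0)$, define

$$
v=\sum_{j}E\{(\mathcal W^{(j)})^2\}>0,\qquad 
D_l^{(j)}=(v-S_l^{(j)})^+,\qquad 
V_l=\sum_j (D_l^{(j)})^2 .
$$

Since $v-S_{l+1}^{(j)}\le D_l^{(j)}-\mathcal W_{l+1}^{(j)}$, we have $V_{l+1}\le\sum_j(D_l^{(j)}-\mathcal W_{l+1}^{(j)})^2$. If $K>l$ then some $S_l^{(j)}\le0$, so some $D_l^{(j)}\ge v$. Expanding the square therefore gives

$$
E(V_{l+1}\mid\mathcal F_l)\le V_l-2\sum_j D_l^{(j)}+v\le V_l-v\qquad\text{on }\{K>l\}. \tag{4}
$$

Each $V_l$ is non-negative and integrable, so

$$
E(V_{l+1}\mathbf 1_{\{K>l+1\}})\le E(V_{l+1}\mathbf 1_{\{K>l\}})\le E(V_l\mathbf 1_{\{K>l\}})-v\,P(K>l). \tag{5}
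$$

These inequalities telescope to $v\,E(K)=v\sum_{l\ge0}P(K>l)\le V_0=Nv^2$, which is bound (1).

Finally, $S_K^{(j)}=\sum_{l\ge0}\mathcal W_{l+1}^{(j)}\mathbf 1_{\{K>l\}}$, and the two factors in each term are independent. The expected absolute values of the terms sum to $E|\mathcal W^{(j)}|\,E(K)<\infty$. We may therefore take expectations term by term, which gives equation (2). ∎

## Appendix B: Proof of theorem 2

The telescoping in expression (5) applies to any non-negative, integrable and adapted sequence $V_l$. For $\delta>0$ it shows that

$$
E(V_{l+1}\mid\mathcal F_l)\le V_l-\delta\ \text{ on }\{K>l\}\text{ for all }l\ge0
\quad\Longrightarrow\quad E(K)\le V_0/\delta. \tag{6}
$$

Without rescaling the weights, take

$$
Z_l=\sum_j\exp(-\theta S_l^{(j)}),\qquad V_l=\log(1+Z_l).
$$

Then $E(Z_{l+1}\mid\mathcal F_l)\le\rho Z_l$, and $V_l$ is integrable because $0\le V_l\le Z_l$. On $\{K>l\}$ we have $Z_l\ge1$, so Jensen's inequality gives

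$$
E(V_{l+1}\mid\mathcal F_l)-V_l\le\log\Big(\frac{1+\rho Z_l}{1+Z_l}\Big)\le\log\Big(\frac{1+\rho}{2}\Big).
$$

As $V_0=\log(N+1)$, implication (6) yields bound (3).

For the last assertion, note that $\{1-\exp(-\theta X)\}/\theta$ is integrable at $\theta=\varepsilon$ and increases to $X$ as $\theta\downarrow0$. By monotone convergence its mean is positive for some $\theta\in(0,\varepsilon]$. For this $\theta$, set $\rho=E\{\exp(-\theta X)\}<1$. Stochastic domination gives $E\{\exp(-\theta\mathcal W^{(j)})\}\le\rho$ for every $j$. ∎

## Appendix C: Proof of proposition 1

Rescale so that every $w_j=1$. For $b>0$ let $f(x)=\sqrt{b^2+x^2}-x$. Then $f>0$, $-2<f'<0$ and $0<f''\le1/b$, and $f'(x)\le-1$ for $x\le0$. The bounds on the derivatives imply that

$$
f(x+y)\le f(x)+f'(x)\,y+\min\{2|y|,\;y^2/(2b)\}.
$$

The sequence $V_l=\sum_j f(S_l^{(j)})$ is non-negative and integrable, and on $\{K>l\}$

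$$
E(V_{l+1}\mid\mathcal F_l)\le V_l-1+\sum_jE\big[\min\{2|\mathcal W^{(j)}|,\;(\mathcal W^{(j)})^2/(2b)\}\big].
$$

By dominated convergence we can choose $b$ so that the last sum is at most $\tfrac12$. Implication (6) then gives $E(K)\le2Nb$. Equation (2) follows from the last paragraph of Appendix A, which uses only first moments. ∎

## Appendix D: The condition on the means

Suppose that $E(K)<\infty$ and that $\mathcal W^{(j)}$ is square integrable with $w_j\le0$. The last paragraph of Appendix A does not use the sign of $w_j$, so $0\le E(S_K^{(j)})=w_jE(K)$. Hence $w_j=0$ and $S_K^{(j)}=0$ almost surely.

The terms $\mathcal W_{l+1}^{(j)}\mathbf 1_{\{K>l\}}$ are now orthogonal, and their squared $L^2$-norms sum to $E\{(\mathcal W^{(j)})^2\}E(K)<\infty$. Their series thus converges in $L^2$, and its limit is $S_K^{(j)}$. Therefore

$$
0=E\{(S_K^{(j)})^2\}=E\{(\mathcal W^{(j)})^2\}\,E(K),
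$$

and $\mathcal W^{(j)}=0$ almost surely. ∎
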